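# Eigenvectors under a growing GUE perturbation: monotonicity of the spectrum-averaged moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a stronger generic perturbation can make eigenvectors more localised. The Hamiltonian is $H_0+gV$, where $H_0$ is an arbitrary $N\times N$ diagonal matrix and $V$ belongs to the Gaussian Unitary Ensemble (GUE). We prove that every continuous convex function of the eigenvector intensities, averaged over $V$ and over the whole spectrum, is non-increasing in $g$ at every finite $N$. In particular, the GUE minimises all such averaged moments of order $q>1$. We also find the largest possible order in $N$ of these moments when the spectral width of $H_0$ is at most $\ell g$, for fixed $\ell\neq1$, and apply the results to the Rosenzweig-Porter model.

## Introduction

A perturbation mixes the eigenstates of a quantum system, and one expects a stronger perturbation to mix them more. For an individual Hamiltonian this is false, since two states hybridise at an avoided crossing and separate again beyond it. Disorder does not always restore the rule: in models with re-entrant localisation, an increase of the hopping enhances localisation (see Sec. 3.2 of Ref. [1]). It is therefore natural to ask whether the rule is ever exact.

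We study this question for the model of Truong and Ossipov [2] with a variable strength $g>0$,
$$H=H_0+gV,\qquad H_0=\mathrm{diag}(d_1,\dots,d_N).\tag{1}$$
Here $N\ge2$, the real levels $d_i$ are arbitrary, and $V$ is a GUE matrix with $\langle|V_{ij}|^2\rangle=1/N$. The intensities $p^\alpha=(|\psi^\alpha_1|^2,\dots,|\psi^\alpha_N|^2)$ of a normalised eigenvector $\psi^\alpha$ lie in the simplex $\Delta=\{p_i\ge0,\ \sum_ip_i=1\}$. For a continuous function $\Phi$ on $\Delta$ we define
$$I[\Phi]=\frac1N\Big\langle\sum_{\alpha=1}^N\Phi(p^\alpha)\Big\rangle,\qquad I_q(n)=I[p_n^q],\qquad I_q=\sum_nI_q(n).\tag{2}$$
These are the moments of Ref. [2], averaged over all eigenvectors instead of being taken at a fixed energy.

Much is known about the eigenvectors of (1) for large $N$. Their moments were calculated by supersymmetry in Ref. [2]. The non-ergodic phase of the Rosenzweig-Porter model [3] was described in Refs. [4–6] and established rigorously in Refs. [7,8]. Recently Cipolloni, Erdős and Henheik [1] bounded the components, up to factors $N^\epsilon$, for essentially arbitrary $H_0$ and $g$. Fyodorov, Shcherbina and Shcherbina [9] derived the finite-$N$ density of an eigenpair and used it to find the asymptotic moments and extreme values in the bulk.

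The *mean* intensities are also known to evolve with $g$ in a Markovian way. This holds at $N=\infty$ [10,11], and at finite $N$ after conditioning on the eigenvalue trajectories of Dyson's Brownian motion [12,13]. However, the moments (2) also contain the fluctuations around these means, which the perturbation itself creates. We do not know of an earlier result comparing them at two values of $g$ for general $H_0$ and finite $N$.

Our main result is that $I[\Phi]$ is non-increasing in $g$ for every convex $\Phi$, every $H_0$ and every $N$. To prove it, we first express (2) through the saddle-point equations of Ref. [2] with random weights, starting from the density of Ref. [9]. Biane's Markov kernel of free Brownian motion [10], normally an $N=\infty$ object, can then be applied at fixed weights. In the second part of the paper we show that a bounded ratio of the width of $H_0$ to $g$ guarantees the GUE scaling $I_q\propto N^{1-q}$ for $1<q\le3/2$, and in general for no larger $q$. Finally we consider Gaussian $d_i$.

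## The model with non-random $H_0$ at finite $N$

In this section we obtain the representation of $I[\Phi]$ on which the proofs rest. Put $\tau=g^2/N$ and attach a weight $w_i>0$ to each level. For real $x$ define
$$s(x)=\inf\Big\{s>0:\ \tau\sum_i\frac{w_i}{(x-d_i)^2+s^2}\le1\Big\},\qquad z=x+\mathrm is(x),\qquad p_n=\frac{\tau w_n}{|z-d_n|^2}.\tag{3}$$
Thus $\sum_np_n\le1$, with equality wherever $s>0$. It follows that
$$h_\tau(z)=z+\tau\sum_i\frac{w_i}{z-d_i}$$
takes real values $E(x)=h_\tau(x+\mathrm is(x))$ on the curve (3). For $w_i=1$, $g=1$ and $x=E-t$, these are the equations for the parameters $s$ and $t$ of Ref. [2].

We use two known facts. Let $\mathbb C_+$ denote the upper half-plane.

(A) The function $s(x)$ is continuous, and $h_\tau$ maps $\Omega_\tau=\{x+\mathrm iy:y>s(x)\}$ conformally onto $\mathbb C_+$ and extends to a homeomorphism of the closures. This is Biane's result [14], applied to the probability measure proportional to $\sum_iw_i\delta_{d_i}$ and the variance $\tau\sum_iw_i$. We denote the inverse map by $\omega_\tau$.

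(B) Let $f:\mathbb C_+\to\mathbb C_+$ be analytic with $f(\zeta)-\zeta$ bounded, and let $a$ be real. By the Nevanlinna representation, $1/(f(\zeta)-a)=\int\mu(dE)/(\zeta-E)$ for a probability measure $\mu$. Its absolutely continuous part has the density $P(f(E+\mathrm i0),a)$, where
$$P(\zeta,a)=\frac{\mathrm{Im}\,\zeta}{\pi|\zeta-a|^2}.$$

By (A), we may regard $s$ and $p$ as functions of $E$. On $\overline{\Omega}_\tau$ we have $|z-d_n|^2\ge\tau w_n$, so both $\omega_\tau(\zeta)-\zeta$ and $1/(\omega_\tau(\zeta)-d_n)$ are bounded. Hence (B) applies to $f=\omega_\tau$, $a=d_n$, and $\mu$ has no singular part. Therefore $k_n(E)=P(\omega_\tau(E),d_n)$ is a probability density and
$$P(\omega_\tau(\zeta),d_n)=\int P(\zeta,E)\,k_n(E)\,dE,\qquad\zeta\in\mathbb C_+.\tag{4}$$
Setting $\rho(E)=s/(\pi g^2)$, we find from (3)
$$\rho(E)\,p_n(E)=\frac{w_n}{N}k_n(E),\qquad\int\rho\,dE=\bar w\equiv\frac1N\sum_iw_i.\tag{5}$$

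We also need $dE/dx$ at the points where $s>0$. Let
$$u=\sum_i\frac{p_i}{z-d_i},\qquad v=\sum_i\frac{p_i}{|z-d_i|^2}.$$
Then $h_\tau'(z)=\sum_ip_i[1-(\bar z-d_i)/(z-d_i)]=2\mathrm isu$ and $\mathrm{Im}\,u=-sv$. The real part of the identity $1+\mathrm i\,ds/dx=(dE/dx)/h'_\tau$ gives
$$\frac{dE}{dx}=\frac{2|u|^2}{v},\qquad 2s^2v\le\frac{dE}{dx}\le2,\tag{6}$$
where the last bound is the Cauchy-Schwarz inequality.

We now turn to the random matrix. For the following calculation we rescale all energies so that $\tau=1$, and we omit constants depending only on $N$.

To single out one eigenvector, write $H=U(\lambda\oplus B)U^\dagger$ with $B$ Hermitian of size $N-1$. Weyl's integration formula, applied to $H$ and to $B$, turns $dH\sum_\alpha$ into $\det(B-\lambda)^2\,dU\,d\lambda\,dB$. The intensities $p$ of the first column of the Haar unitary $U$ are uniform on $\Delta$. Decompose
$$U^\dagger H_0U=\begin{pmatrix}m&b^\dagger\\ b&A\end{pmatrix},\qquad m=\sum_ip_id_i,\qquad|b|^2=\sum_ip_i(d_i-m)^2.$$
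The density of $H$ is proportional to $\exp[-\mathrm{Tr}(H-H_0)^2/2]$, and
$$\mathrm{Tr}(H-H_0)^2=(\lambda-m)^2+2|b|^2+\mathrm{Tr}(B-A)^2.$$
Hence $I[\Phi]=\int_\Delta\Phi\,\mathcal P\,dp$, where $dp=dp_1\cdots dp_{N-1}$ and
$$\mathcal P(p)\propto e^{-|b|^2}\big\langle\det(A-m-\xi+G)^2\big\rangle.\tag{7}$$
Here $\xi$ is a standard Gaussian variable and $G$ is an independent GUE matrix of size $N-1$ with unit variance. This is Proposition 3.1 of Ref. [9], integrated over the energy.

The duality for characteristic polynomials (Ref. [15], and Eq. (3.5) of Ref. [9] in the form used here) states that, for Hermitian $X$,
$$\langle\det(X+G)^2\rangle=\langle\det(X+\mathrm iy+\mathrm is)\det(X+\mathrm iy-\mathrm is)\rangle,$$
where $y\pm s$ are the eigenvalues of a $2\times2$ GUE matrix with unit variance. Their density is proportional to $s^2e^{-y^2-s^2}$, $s>0$.

For $X=A-m-\xi$, the variables $\xi$ and $y$ enter only through a polynomial in $\xi-\mathrm iy$. Since $\langle e^{k(\xi-\mathrm iy)}\rangle=e^{k^2/4}$, we may replace $m+\xi-\mathrm iy$ by a real Gaussian variable $x$ with mean $m$ and variance $1/2$. With $z=x+\mathrm is$ now ranging over $\mathbb C_+$, we obtain
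$$\mathcal P(p)\propto\int_{\mathbb C_+}s^2e^{-|b|^2-|z-m|^2}\,|\det(z-A)|^2\,dx\,ds.$$
Put $a_i=|z-d_i|^2$. Then $|b|^2+|z-m|^2=\sum_ia_ip_i$, and Cramer's rule gives $\det(z-A)=u\prod_i(z-d_i)$. Thus
$$\mathcal P(p)\propto\int_{\mathbb C_+}s^2|u|^2\prod_ia_ie^{-a_ip_i}\,dx\,ds.\tag{8}$$

At fixed $x$ we change variables from $(p,s)$ to $w_i=a_ip_i$. Up to null sets this is a bijection onto the set of weights with $s(x)>0$, and its inverse is (3). The one-forms $dw_i/a_i=dp_i+2s(p_i/a_i)\,ds$ sum to $2sv\,ds$, so
$$\prod_idw_i=2sv\prod_ia_i\;dp\,ds.$$
The measure in (8), multiplied by $dp$, therefore becomes proportional to $s\,(|u|^2/v)\,dx\prod_ie^{-w_i}dw_i$. By (6), this is proportional to $\rho\,dE\prod_ie^{-w_i}dw_i$. The constant is fixed by taking $\Phi=1$ and using (5). As $\rho\,dE$ is invariant under a rescaling of the energies, we have proved the following.

**Lemma.** *Let $w_1,\dots,w_N$ be independent exponential variables with mean one. For all $N$, $H_0$, $g>0$ and continuous $\Phi$,*
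$$I[\Phi]=\Big\langle\int_{\rho>0}\rho(E)\,\Phi(p(E))\,dE\Big\rangle_w.\tag{9}$$

As a check, take $H_0=0$. Then $p_n=w_n/\sum_iw_i$ is uniform on $\Delta$ and independent of $\bar w$, so (9) returns the known value
$$I_q^{GUE}(n)=\frac{\Gamma(q+1)\Gamma(N)}{\Gamma(N+q)}.\tag{10}$$
Note that $E$ in (9) is an auxiliary variable. The identity holds only after integration over it.

## The model with an increasing perturbation

The distribution of the weights in (9) does not depend on $g$, so we can compare two strengths $g<g'$ at the same $w$. Primes now refer to $g'$, and $\theta=\tau/\tau'<1$.

By (3), $\Omega_{\tau'}\subset\Omega_\tau$. Moreover, $h_\tau(z)=\theta h_{\tau'}(z)+(1-\theta)z$. The function $f=h_\tau\circ\omega_{\tau'}$ therefore satisfies
$$f(\zeta)=\theta\zeta+(1-\theta)\,\omega_{\tau'}(\zeta),\qquad\omega_{\tau'}=\omega_\tau\circ f\tag{11}$$
on the closed upper half-plane. If $\rho'(E')>0$, then $f(E')\in\mathbb C_+$, and we can define the strictly positive kernel
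$$K(E',E)=P(f(E'),E).$$
This is the transition kernel of Ref. [10]. The function $f$ satisfies the assumptions of (B), so for every real $E$
$$\int_{\rho'>0}K(E',E)\,dE'\le1.\tag{12}$$

Substituting $\zeta=f(E')$ into (4) gives $k'_n(E')=\int K(E',E)k_n(E)\,dE$. We multiply by $w_n/N$ and use (5):
$$\rho'(E')\,p'_n(E')=\int K(E',E)\,\rho(E)\,p_n(E)\,dE.\tag{13}$$
Summation over $n$ shows that $K(E',E)\rho(E)/\rho'(E')$ is a probability density in $E$. It does not depend on $n$, so the whole vector $p'(E')$ is an average of the vectors $p(E)$.

We can now use the classical data-processing argument [16]. For convex $\Phi$, Jensen's inequality gives
$$\rho'(E')\,\Phi(p'(E'))\le\int_{\rho>0}K(E',E)\,\rho(E)\,\Phi(p(E))\,dE.\tag{14}$$
Adding a constant, we may assume that $\Phi\ge0$. We integrate (14) over $E'$, use (12) and average over $w$. By (9), $I[\Phi]$ at $g'$ does not exceed its value at $g$.

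It remains to see when the inequality is strict. Let $\Phi$ be strictly convex, or let $\Phi=p_n^q$ with $q>1$. Since $K>0$ and $p(E)$ is continuous, equality in (14) requires $p_n(E)$ to be constant on the non-empty open set $\rho>0$. By (3), the corresponding part of the curve then lies on a circle $z=d_n+re^{\mathrm i\vartheta}$. Hence
$$1=\tau\sum_i\frac{w_i}{r^2+(d_i-d_n)^2-2r(d_i-d_n)\cos\vartheta}$$
on an interval of values of $\cos\vartheta$. The right-hand side is strictly convex in $\cos\vartheta$ unless all the $d_i$ coincide, so equality is possible only in that case.

Finally, $H/g\to V$ as $g\to\infty$, and $V$ almost surely has a simple spectrum. By dominated convergence, $I[\Phi]$ tends to its GUE value. This proves our main result.

**Theorem 1.** *For every $N\ge2$, every diagonal $H_0$ and every continuous convex $\Phi$, the average $I[\Phi]$ is a non-increasing function of $g>0$. It is bounded below by its GUE value, to which it tends as $g\to\infty$. If $H_0$ is not a multiple of the identity, the decrease is strict for strictly convex $\Phi$ and for every local moment $I_q(n)$ with $q>1$.*

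Thus the mean inverse participation ratio $I_2$ and the mean largest intensity never increase with $g$, and the mean Shannon entropy never decreases. For any observable $Q$ commuting with $H_0$, the variance of $\psi^\dagger Q\psi$ over the eigenvectors and the ensemble never increases either.

The theorem also has a dynamical meaning. The quantity $NI_2(n)$ is the mean long-time probability of return to the $n$th unperturbed state. For non-scalar $H_0$ it decreases strictly to $2/(N+1)$, separately for each $n$, whatever degeneracies, gaps or outliers $H_0$ may have.

Three examples show the role of the assumptions. First, the basis matters. If $H_0$ is non-degenerate and the intensities are measured in the discrete Fourier basis, then $I_2$ goes from $1/N$ at $g=0$ to the larger value $2/(N+1)$ at $g=\infty$.

Second, unitary invariance of the perturbation is not sufficient. Take $H=e_1e_1^\dagger+g\phi\phi^\dagger$ with a uniformly distributed unit vector $\phi$. Only two eigenvectors overlap with $e_1$. Their intensities on it are $(1\pm|\phi_1|)/2$ at $g=1$, and tend to $|\phi_1|^2$ and $1-|\phi_1|^2$ as $g\to\infty$. For $N=4$ the mean return probability rises from $5/8$ to $7/10$.

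Third, the theorem does not follow from a general principle that additional GUE noise delocalises. Let $N=2$ and $H=\mathrm{diag}(\delta,-\delta)+W+gV$, where $0<\delta<1$ and $W$ is an independent unitarily invariant matrix with eigenvalues $\pm1$. The Pauli matrices identify the traceless part of $H$ with a vector $\mathbf r\in\mathbb R^3$, and $p_1^2+p_2^2=(1+c^2)/2$ with $c=r_3/|\mathbf r|$.

At $\tau=0$ the vector $\mathbf r$ is uniform on the unit sphere centred at $(0,0,\delta)$. The area element of this sphere is $|\mathbf r|^2(1-\delta^2+\delta^2c^2)^{-1/2}$ times the solid angle seen from the origin. As $\tau$ grows, $\mathbf r$ diffuses with the generator $\nabla^2/4$, and $\nabla^2c^2=(2-6c^2)/|\mathbf r|^2$. Hence
$$\frac{dI_2}{d\tau}\Big|_{\tau=0}=\frac18\int_{-1}^1\frac{(1-3c^2)\,dc}{\sqrt{1-\delta^2+\delta^2c^2}}>0.$$
The sign follows because $1-3c^2$ has zero mean and both factors decrease with $|c|$. Here weak GUE noise enhances localisation.

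## The model with $H_0$ of a bounded width

Theorem 1 identifies the smallest possible moments. We now ask how large they can be for a given width $L=\max_id_i-\min_id_i$. By scaling we may set $g=1$, so that $\tau=1/N$ and $\rho=s/\pi$.

We begin with $q=3/2$. By (3), $s\sqrt{p_n}\le\sqrt{w_n/N}$. Together with (6) and (9) this gives
$$I_{3/2}\le\frac{2}{\pi\sqrt N}\int dx\sum_n\langle\sqrt{w_n}\,p_n(x)\rangle_w.$$
When $x$ and the other weights are fixed, $s(x)$ is non-decreasing in $w_n$, so $|z-d_n|^{-2}$ is non-increasing. Chebyshev's integral inequality for the probability measure $w_ne^{-w_n}dw_n$ then yields
$$\langle\sqrt{w_n}\,p_n(x)\rangle_w\le\Gamma(5/2)\,\langle p_n(x)\rangle_w.$$
Furthermore, $\sum_n\langle p_n(x)\rangle_w\le\min(1,D^{-2})$, where $D$ is the distance from $x$ to the interval $[\min d_i,\max d_i]$. The integral of this bound is $L+4$, so
$$I_{3/2}\le\frac{3}{2\sqrt\pi}\,\frac{L+4}{\sqrt N}<\frac{L+4}{\sqrt N}.\tag{15}$$
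For $q>3/2$ we have $I_q\le I_{3/2}$. For $1<q<3/2$, Hölder's inequality and $I_1=1$ give $I_q\le I_{3/2}^{\,2(q-1)}$.

A better bound holds if $L\le\ell<1$. Since $\sum_ip_i|z-d_i|^2=\bar w$, some level is at a distance of at least $\sqrt{\bar w}$ from $z$. If $\sqrt{\bar w}\ge(1+\ell)/2$, every level is therefore at a distance of at least $(1-\ell)/2$. Using (5) and (9), we find
$$I_q\le\Gamma(q+1)\Big[\frac{4}{N(1-\ell)^2}\Big]^{q-1}+\mathrm{Prob}\Big\{\bar w<\frac{(1+\ell)^2}{4}\Big\}.\tag{16}$$
The last term is exponentially small in $N$.

For a lower bound, consider a level $d_n$ whose distance from all the others exceeds $N^{-1/2}$, and put
$$Y=\sum_{i\ne n}\frac{w_i}{(\sqrt N|d_i-d_n|-1)^2},\qquad R_n=\langle Y\rangle_w.$$
We restrict (9) to $w_n\le1$ and $|x-d_n|<r\equiv\sqrt{w_n/N}$. In this region $p_n\le1$ implies $s^2\ge r^2-(x-d_n)^2>0$. Hence $\sum_ip_i=1$ and $p_n\ge(1-Y)_+$. Also $v\ge p_n^2/r^2$, so (6) gives $dE/dx\ge2s^2p_n^2/r^2$. Consequently
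$$\int\rho\,p_n^q\,dE\ge\frac{2(1-Y)_+^{q+2}}{\pi r^2}\int_{-r}^r(r^2-y^2)^{3/2}dy=\frac{3w_n}{4N}(1-Y)_+^{q+2}.$$
The variables $w_n$ and $Y$ are independent, and $\frac34\int_0^1we^{-w}dw>\frac16$. Jensen's inequality now gives
$$NI_q(n)\ge\tfrac16(1-R_n)_+^{q+2}.\tag{17}$$

Suppose that a width $\ell>1$ is allowed. Put $a=(1+\ell)/2$, fill $[a,\ell]$ with levels at the spacing $M/\sqrt N$, where $M>1$, and place the remaining levels at zero. For each level in $[a,\ell]$,
$$R_n\le\frac1{a^2}+\frac{\pi^2}{3(M-1)^2}+o(1).$$
For a large fixed $M$ this stays below a constant smaller than one. The number of such levels is of order $\sqrt N$, so (17) gives $I_q\ge\mathrm{const}\cdot N^{-1/2}$. Combining these estimates with the trivial bound $I_q\ge N^{1-q}$ and restoring $g$, we obtain the following.

**Theorem 2.** *For all $N$, all diagonal $H_0$, $g>0$ and $q>1$,*
$$I_q\le\Big[\frac{(4+L/g)^2}{N}\Big]^{\min(q-1,\,1/2)}.\tag{18}$$
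*For fixed $q>1$ and fixed $\ell\neq1$, as $N\to\infty$,*
$$\sup_{H_0:\,L\le\ell g}I_q\asymp\begin{cases}N^{1-q},&\ell<1,\\ N^{-\min(q-1,\,1/2)},&\ell>1,\end{cases}\tag{19}$$
*where $\asymp$ denotes upper and lower bounds with positive constants depending only on $q$ and $\ell$.*

Ref. [2] concluded from the saddle-point solution that the eigenvectors are fully extended for any $d_i$. Equation (19) shows how far this holds uniformly in $H_0$ when the whole spectrum is included. It holds for all moments if $\ell<1$, and exactly up to $q=3/2$ if $\ell>1$. The threshold $\ell=1$ is the one at which a single level can detach from the GUE band [17].

By (18), the mean number of eigenvectors having an intensity above $\epsilon$ is at most $\epsilon^{-3/2}(4+L/g)\sqrt N$. The delocalisation bounds of Ref. [1] are more general, as they cover individual eigenvectors and non-Gaussian $V$, but they lose small powers of $N$. The bound (18) has no such loss and holds at every $N$.

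## The model with random $H_0$

Theorem 1 holds for each realisation of the levels, so it can be averaged over any distribution of $H_0$ independent of $V$. Let the $d_i$ be independent centred Gaussian variables with variance $\sigma^2$, and denote the averaged moments by $\hat I_q$. The matrix $H/\sigma$ with $g=1$ is of the form (1) with standard Gaussian levels and strength $1/\sigma$. Therefore $\hat I_q$ increases strictly with $\sigma$ for $q>1$.

We now take $g=1$ and $\sigma=\sigma_0N^{(\gamma-1)/2}$, with fixed $\sigma_0>0$ and $1\le\gamma<2$. This covers the case of constant $\sigma$ and the non-ergodic phase of the Rosenzweig-Porter model. For $q\ge3/2$, an upper bound on $\hat I_q$ follows from (18) and $\langle L\rangle\le2\sigma\sqrt{2\ln N}$. We show that the tails of the spectrum saturate it up to a logarithm.

Let $\varphi$ be the density of $d_i$, and define $x_0>0$ by $\varphi(x_0)=\epsilon/\sqrt N$ with $\epsilon=1/30$. Then $x_0/\sigma\sim\sqrt{(2-\gamma)\ln N}$. Put $\eta=\sigma^2/x_0$, which exceeds $2/\sqrt N$ for large $N$. The probability that $d_1\in[x_0+\eta,x_0+2\eta]$ is at least
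$$\eta\,\varphi(x_0+2\eta)\asymp\frac{\sigma}{\sqrt{N\ln N}}.$$

Fix such a value of $d_1$. Another level lies within $2/\sqrt N$ of it with probability at most $4\epsilon$. The mean contribution of all more distant levels to $R_1$ is at most
$$4\int_{|y-d_1|>2/\sqrt N}\frac{\varphi(y)\,dy}{(y-d_1)^2}\le4\epsilon+\frac4{\eta^2}e^{-x_0^2/8\sigma^2}+\frac{16}{x_0^2}=4\epsilon+o(1).$$
The three terms come from $y\ge x_0$, $x_0/2\le y<x_0$ and $y<x_0/2$, respectively. By Markov's inequality, $d_1$ is isolated and $R_1\le1/2$ with probability at least $1-12\epsilon-o(1)>1/2$. Since $\hat I_q=N\hat I_q(1)$, Eq. (17) gives the lower bound in the next theorem.

**Theorem 3.** *Let $g=1$ and let the $d_i$ be independent centred Gaussian variables with variance $\sigma^2$. For every $N\ge2$ and $q>1$, the moment $\hat I_q$ is strictly increasing in $\sigma$. If $\sigma=\sigma_0N^{(\gamma-1)/2}$ with fixed $\sigma_0>0$, $1\le\gamma<2$ and $q\ge3/2$, then for large $N$*
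$$c\,\frac{N^{(\gamma-2)/2}}{\sqrt{\ln N}}\le\hat I_q\le C\,N^{(\gamma-2)/2}\sqrt{\ln N},\tag{20}$$
*where $c,C>0$ do not depend on $N$.*

At a fixed bulk energy the moments scale as $N^{(\gamma-2)(q-1)}$ [2,4,9]. For $q>3/2$ the spectral average (20) is parametrically larger, and its exponent does not depend on $q$. Even for constant $\sigma$ we find $\hat I_2=N^{-1/2+o(1)}$, compared with $1/N$ at the band centre. Localised states near the spectral edges were found for other level distributions in Refs. [1,18].

## Conclusions

We examined how the spectrum-averaged eigenvector statistics of $H_0+gV$, with diagonal $H_0$ and GUE $V$, depend on the strength $g$. There are three results: (i) every continuous convex function of the intensities has a non-increasing average, for any $H_0$ and any finite $N$; (ii) if the width of $H_0$ is at most $\ell g$, the GUE scaling is guaranteed for all $q>1$ when $\ell<1$, but only for $1<q\le3/2$ when $\ell>1$; (iii) for Gaussian levels the moments with $q>1$ grow strictly with the disorder, and for $1\le\gamma<2$ their exponent is independent of $q\ge3/2$.

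We have not determined the worst-case exponent at $\ell=1$. The proof uses the fact that the Jacobian in (7) is a squared determinant, so the analogue of Theorem 1 for real symmetric perturbations also remains open.
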